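\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Lip}{Lip}

\title{Dropout Neural Networks from Random Cubes:\\
A Short Proof of the Sobolev Rates and Confidence Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A ReLU network whose edges survive independently with probability $p$ needs
redundancy in order to approximate a function reliably. Yao recently bounded,
from above and below, the size needed to approximate the unit ball of
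$W^{n,\infty}([0,1]^d)$ within uniform error $\varepsilon$ with probability
$1-\delta$. We give a short proof of the full theorem. For the upper bound, we
write the target, up to a small error, as the mean of a weighted indicator of
one random cube, and we average independent copies. No multiplication module
or debiasing identity is needed, and Bernstein's inequality is used once. The
network has depth five for all $n$ and $d$, and the retention factor improves
from $p^{-9}$ to $p^{-3}$. For the confidence lower bound, a reduction to
positive coefficients allows random thinning to replace the Fourier estimate
of the original proof. The capacity lower bound is a direct count of sign
patterns.
\end{abstract}
\noindent\textbf{Keywords:} dropout neural networks; Sobolev spaces;
Monte Carlo approximation; lower bounds.

\section{Introduction}\label{sec:intro}

Quantitative approximation theory asks how large a neural network must be to
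reach a prescribed accuracy. Under edge dropout, the weights are fixed first,
and each edge is then kept with probability $p$, independently of the others.
The surviving edges compute a random function $F_R$. For a target $f$, the
goal is
\[
 \Prob\Bigl\{\sup_{x\in[0,1]^d}|F_R(x)-f(x)|\leq\varepsilon\Bigr\}
 \geq1-\delta .
\]

Yao \cite{yao} showed that the size needed for the unit ball of
$W^{n,\infty}$ is $\varepsilon^{-\max\{d/n,2\}}$ up to logarithms, at fixed
$p<1$, fixed small $\delta$, and sufficiently large fixed depth. His main
theorem gives explicit upper and lower bounds in $\varepsilon$, $\delta$, $p$
and the depth. Most of its proof is devoted to evaluating local Taylor
polynomials with unreliable edges. This calls for random modules for sums,
squares, products and windows, a bias shift that restores their supports, and
a summation in two stages.

The purpose of this work is to prove the same theorem without any arithmetic
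in the hidden layers. Our hidden units only test whether the input lies in a
cube. Such a test is easy to protect, because its answer depends on whether
some path survives and not on how many do. The smoothness of the target enters
through the distribution of the cubes and the output weights. The network is
then an average of independent, identically distributed terms, and a single
concentration estimate controls the sampling of the cubes and the dropout
together.

The lower bound has a confidence part and a capacity part. The first concerns
a weighted Bernoulli sum that is concentrated near a nonzero value. We observe
that a shortest such sum has small \emph{positive} coefficients. Deleting a few
more terms at random then pushes it out of the target interval, by Chebyshev's
inequality. The capacity part uses a classical counting method, which we apply
directly to the surviving edges.

Sections~\ref{sec:related} and~\ref{sec:mechanisms} review earlier work and
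explain the two main ideas. Section~\ref{sec:main} states the model and the
theorem, and Section~\ref{sec:lower} proves the lower bound.
Section~\ref{sec:basic} builds the cube test, which is used in
Section~\ref{sec:upper} to prove the upper bound. Apart from textbook
probability inequalities, we quote only Warren's bound on sign patterns of
polynomials and Stein's extension theorem. Both are stated where they are used.

\section{Related Work}\label{sec:related}

Independent masking of edges is known as DropConnect \cite{wan}. Manita et
al.\ \cite{manita} proved universal approximation for randomly masked
networks. The quantitative theorem is due to Yao \cite[Theorem 4.3]{yao}, and
we know of no other proof. His construction combines the Taylor partition of
Yarotsky \cite{yarotsky} with a debiasing identity from \cite{manita}. We use
neither, but we keep his insight that the small corrections at fine dyadic
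scales need few random copies. For the lower bound, we take three further ideas
from \cite{yao}: comparing the output at two points, excluding large
coefficients by means of two disjoint intervals, and counting only the retained
edges. These steps are proved again below.

Replacing an integral representation by a random sample is Maurey's method
\cite{pisier}, which Barron \cite{barron} applied to neural networks. We
distribute the samples among the scales as in multilevel Monte Carlo
\cite{heinrich}, with a randomly chosen level as in \cite{rhee}. Averages of
piecewise constant functions on random cells are known to exploit higher
smoothness in the theory of random forests \cite{arlot,cattaneo}. Our
representation is assembled from two classical devices, iterated Steklov means
and a telescoping identity in the spirit of Calder\'on's reproducing formula
\cite{calderon}.

Protecting a signal by a bundle of parallel lines goes back to von Neumann
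\cite{neumann}; see \cite{zlokapa} for recent work on fault-tolerant neural
networks. Approximating the indicator of an interval by steep ReLU ramps is
also standard, and appears for example in \cite{bhlm}.

Our thinning is the usual monotone coupling of product measures, and the
Cauchy--Schwarz step after it is the one behind the Chapman--Robbins bound
\cite{chapman}. We claim no new idea in the capacity argument. It combines the
bump functions used in \cite{yarotsky,yao} with the sign counting of
\cite{goldberg,bmm,bhlm}. Counting directly removes the passage through VC
dimension and Sauer's lemma.

\section{Contributions and Mechanisms}\label{sec:mechanisms}

This section is an informal guide, and the proofs do not depend on it.

\subsection{One random cube carries all scales}

At scale $2^{-j}$, the correction to a Sobolev target has amplitude $2^{-jn}$.
We show that it can be taken to be a mixture of indicators of cubes of side
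$2^{-j}$. A uniformly placed cube contains a given point with probability
about $2^{-jd}$, so its weight must be about $2^{j(d-n)}$. If scale $j$ is
drawn with probability $\pi_j$, the second moment at each point is of order
$\sum_j2^{j(d-2n)}/\pi_j$. The best choice of $\pi_j$ gives $Z^2$, where
$Z=\sum_j2^{j(d/2-n)}$. We stop at $2^{-jn}\approx\varepsilon$, so that about
$Z^2\varepsilon^{-2}\approx\varepsilon^{-\max\{d/n,2\}}$ cubes suffice, up to
logarithms.

\subsection{Why positive coefficients help}

Suppose that a sum of small positive terms is close to $1$. Deleting a random
fraction $C\varepsilon$ of them lowers it by about $C\varepsilon$. Only the
deleted part has to be estimated, so we need no bound on the variance of the
original sum. An accurate output therefore distinguishes retention $p$ from
retention $p(1-C\varepsilon)$, and this takes order $\varepsilon^{-2}$ masks.

\section{Preliminaries and Main Results}\label{sec:main}

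We use the model of \cite{yao}. Write $\sigma(t)=\max\{t,0\}$.

\begin{definition}[Dropout network]
A dropout network is a finite acyclic graph with inputs $x_1,\dots,x_d$,
hidden units, and one output. A non-input unit $v$ has preactivation
$b_v+\sum_{u\to v}w_{uv}R_{uv}z_u$, where $z_u$ is the value of $u$. The
weights and biases are arbitrary fixed reals, and the masks $R_{uv}$ are
independent Bernoulli$(p)$ variables. Hidden units apply $\sigma$ to their
preactivation, and the output $F_R(x)$ equals its preactivation. The size is
one plus the number of edges and non-input units. The depth is the largest
number of non-input units on a directed path.
\end{definition}

For integers $n,d\geq1$, the targets are the continuous representatives on
$[0,1]^d$ of
\[
 \F_{n,d}=\Bigl\{f\in W^{n,\infty}((0,1)^d):
   \max_{|\alpha|\leq n}\|D^\alpha f\|_\infty\leq1\Bigr\}.
\]

\begin{definition}[Size budget]
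Let $S_*(\varepsilon,\delta;p,L)$ be the least $S$ such that each
$f\in\F_{n,d}$ has a dropout network of size at most $S$ and depth at most $L$
with
\begin{equation}\label{eq:success}
 \Prob\{\|F_R-f\|_{L^\infty([0,1]^d)}\leq\varepsilon\}\geq1-\delta .
\end{equation}
We put $S_*=\infty$ if there is no such $S$.
\end{definition}

The letters $c,C$ denote positive constants that depend only on $n,d$ and may
change from line to line. We write $\ell_\varepsilon=\log(2/\varepsilon)$, and
$\Lip(g)$ for the Lipschitz constant of $g$ on $[0,1]^d$ in the maximum norm.

\begin{theorem}[Upper and lower size bounds]\label{thm:main}
There are $\kappa\geq1$ and $\varepsilon_0>0$, depending only on $n,d$, for
which the following holds. Put
$J=\lceil n^{-1}\log_2(2\kappa/\varepsilon)\rceil$. If $0<p\leq1$,
$0<\varepsilon,\delta\leq1/2$ and $L\geq5$, then
\begin{equation}\label{eq:upper}
 S_*(\varepsilon,\delta;p,L)\leq Cp^{-3}\varepsilon^{-2}(J+1)^2
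 \Biggl(\sum_{j=0}^J2^{j(d-2n)}\Biggr)\log\frac1{\varepsilon\delta}.
\end{equation}
If $0<p<1$, $0<\delta<\min\{1/2,1-p\}$, $0<\varepsilon\leq\varepsilon_0$ and
$L\geq1$, then
\begin{equation}\label{eq:lower}
 S_*(\varepsilon,\delta;p,L)\geq c\max\Biggl\{
 \frac{\varepsilon^{-d/n}}{pL\ell_\varepsilon},\quad
 \frac{\varepsilon^{-d/(2n)}}{p},\quad
 \frac{1-p}{p}\,\varepsilon^{-2}\log\frac1\delta\Biggr\}.
\end{equation}
\end{theorem}

The lower bound combines Theorems~\ref{thm:output} and~\ref{thm:capacity}, and
the upper bound follows from Theorem~\ref{thm:upper}.

Theorem~\ref{thm:main} contains \cite[Theorem 4.3]{yao}. That statement has
$p^{-9}$ in place of $p^{-3}$ and a depth depending on $n,d$ in place of five,
and its lower bound also assumes $\varepsilon\leq(1-p)/(512p)$. The value of
$\kappa$ does not matter in this comparison. Another choice moves $J$ by a
bounded amount, and hence changes \eqref{eq:upper} by a bounded factor.

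\section{Lower Bounds under Edge Dropout}\label{sec:lower}

We first count the edges entering the output for a linear target. We then
count the surviving edges for a family of oscillating targets.

\subsection{The output-layer bound}

\begin{lemma}[Concentrated Bernoulli sums are long]\label{lem:sum}
Let $0<p<1$, $0<\delta<\min\{1/2,1-p\}$ and $0<\eta\leq1/32$. Let
$T=\sum_{i=1}^ma_iB_i$, with real $a_i$ and independent Bernoulli$(p)$
variables $B_i$. If $\Prob\{|T-t|\leq\eta\}\geq1-\delta$ for some $t\geq1$,
then
\[
 m\geq\frac{1-p}{2^{14}p\,\eta^2}\log\frac1\delta .
\]
\end{lemma}

\begin{proof}
Fix $p,\delta,\eta$. Among all sums and all centers $t\geq1$ satisfying the
hypothesis, take one with the least $m$. Call $\{|T-t|\leq\eta\}$ success.

\emph{The coefficients lie in $(0,2\eta]$.} Fix $i$, and let $s_0,s_1$ be the
probabilities of success given $B_i=0$ and $B_i=1$. Then
$(1-p)s_0+ps_1\geq1-\delta$. Minimality gives $s_0<1-\delta$, and hence
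$s_1>1-\delta>1/2$. If $a_i\leq0$, the other $m-1$ terms would satisfy the
hypothesis with center $t-a_i\geq1$, contrary to minimality. If $a_i>2\eta$,
no outcome of the other variables succeeds for both values of $B_i$. Then
$s_0\leq1-s_1$, and since $s_1\in[1/2,1]$,
\[
 1-\delta\leq(1-p)(1-s_1)+ps_1\leq\max\{1/2,p\}.
\]
This contradicts the assumption on $\delta$.

\emph{Thinning lowers the sum.} Delete each term of $T$ independently with
probability $\theta=32\eta$. The result $T'\leq T$ is the same weighted sum at
retention $r=p(1-\theta)$. Given a successful outcome of $(B_i)$, the loss
$T-T'$ has mean $\mu=\theta T\geq16\eta$ and variance at most
$\theta\sum_ia_i^2B_i\leq2\eta\mu$. By Chebyshev's inequality, it exceeds
$\mu/2$ with probability at least $1-8\eta/\mu\geq1/2$, and in that case
$T'<t-\eta$. Also $T<t-\eta$ always implies $T'<t-\eta$. Let $P_p,P_r$ be the
two product laws on $\{0,1\}^m$, and let
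$\mathcal A=\{b:\sum_ia_ib_i<t-\eta\}$. We have shown that
\[
 P_r(\mathcal A)-P_p(\mathcal A)\geq\frac{1-\delta}2\geq\frac14,
 \qquad\text{while}\qquad P_p(\mathcal A)\leq\delta .
\]

\emph{Comparison of the two laws.} Under $P_p$, the density $\rho=dP_r/dP_p$
has mean one and second moment
\[
 \Bigl(\frac{r^2}p+\frac{(1-r)^2}{1-p}\Bigr)^m=(1+\gamma)^m,
 \qquad \gamma=\frac{p\,\theta^2}{1-p}.
\]
The Cauchy--Schwarz inequality gives
\[
 \frac1{16}\leq\bigl(\E_p[(\rho-1)\one_{\mathcal A}]\bigr)^2
 \leq\delta\,(e^{m\gamma}-1).
\]
Thus $e^{16m\gamma}\geq(1+\frac1{16\delta})^{16}\geq1/\delta$, which is the
claim.
\end{proof}

\begin{theorem}[Confidence lower bound]\label{thm:output}
Let $0<p<1$, $0<\delta<\min\{1/2,1-p\}$ and $0<\varepsilon\leq1/64$. If a
network of any depth satisfies \eqref{eq:success} for $f(x)=x_1$, then at least
$2^{-16}\frac{1-p}p\varepsilon^{-2}\log(1/\delta)$ edges enter its output.
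\end{theorem}

\begin{proof}
By averaging, we can fix the masks of all other edges so that
\eqref{eq:success} still holds conditionally. Then
$F_R(1,0,\dots,0)-F_R(0)=\sum_ia_iB_i$, where the $B_i$ are the output masks
and the $a_i$ are fixed reals. This difference is within $2\varepsilon$ of $1$
with probability at least $1-\delta$. Apply Lemma~\ref{lem:sum} with $t=1$ and
$\eta=2\varepsilon$.
\end{proof}

\subsection{The Sobolev capacity bound}

The sign pattern of a list of real numbers records which of them are positive.
We use Warren's theorem \cite{warren} in the form of \cite[Lemma 1]{bmm}; see
also \cite[Theorem 8.3]{anthony}. It states that $q\geq W$ real polynomials of
degree at most $D$ in $W$ variables take at most $2(2eqD/W)^W$ sign patterns.
When $D=W$, this number is at most $(11q)^W$.

\begin{lemma}[Counting sign patterns]\label{lem:count}
Suppose that unmasked networks with at most $k$ edges and depth at most $L$
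realize all $2^M$ sign patterns on some $M\geq2$ points of $\R^d$. Then
\[
 k\geq c\max\Bigl\{\frac M{L\log M},\ \sqrt M\Bigr\}.
\]
\end{lemma}

\begin{proof}
A network without edges is constant, so $k\geq1$. We may assume $k\leq M$.
After repeatedly removing hidden units with no outgoing edge, at most $k$
hidden units remain. Listing the edges shows that there are at most
$(d+k+2)^{2k}\leq M^{Ck}$ possible graphs.

Fix a graph and put $W=2k+1$. There are at most $W$ parameters and at most $W$
non-input units. Once we prescribe at which hidden units $\sigma$ acts as the
identity and at which it acts as zero, each preactivation at a given point is a
polynomial of degree at most $W$ in the parameters. We count the sign patterns
of all preactivations at the $M$ points in two ways.

First, proceed through the $L$ layers in order. Given the signs in the earlier
layers, the at most $MW$ preactivations in the next layer are fixed
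polynomials. This gives at most $(11MW)^{WL}$ patterns in total. Second, list
the at most $MW2^W$ polynomials for all points, units and prescriptions at
once. Their signs determine the signs of the true preactivations, by induction
along the graph. This gives at most $(11MW2^W)^W$ patterns. Therefore
\[
 2^M\leq M^{Ck}\min\bigl\{(11MW)^{WL},\ (11MW2^W)^W\bigr\}.
\]
Since $W\leq3k\leq3M$, we obtain $M\leq CkL\log M$ and $M\leq Ck(k+\log M)$.
The latter implies $k\geq c\sqrt M$, because $\log M\leq\sqrt M$.
\end{proof}

\begin{theorem}[Capacity lower bound]\label{thm:capacity}
Let $0<p\leq1$, $0<\delta<1/2$ and $L\geq1$. For $\varepsilon$ sufficiently
small in terms of $n,d$,
\[
 S_*(\varepsilon,\delta;p,L)\geq\frac cp\max\Bigl\{
 \frac{\varepsilon^{-d/n}}{L\ell_\varepsilon},\ \varepsilon^{-d/(2n)}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Fix a smooth $\varphi$ supported in $(-1/2,1/2)^d$ with $\varphi(0)=1$. Put
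$C_\varphi=\max_{|\alpha|\leq n}\|D^\alpha\varphi\|_\infty$ and
$s=\lfloor(2C_\varphi\varepsilon)^{-1/n}\rfloor$, and assume $s\geq2$. Divide
$[0,1]^d$ into $M=s^d$ equal cubes with centers $z_i$. For
$\omega\in\{-1,1\}^M$, the function
\[
 f_\omega(x)=2\varepsilon\sum_{i=1}^M\omega_i\,\varphi(s(x-z_i))
\]
belongs to $\F_{n,d}$, since its terms have disjoint supports and
$2\varepsilon C_\varphi s^n\leq1$.

Assume $S_*<\infty$, and take a network of size at most $S_*$ and depth at most
$L$ satisfying \eqref{eq:success} for $f_\omega$. By Markov's inequality, it
retains more than $2pS_*$ edges with probability at most $1/2$. As
$\delta<1/2$, some realization has error at most $\varepsilon$ and at most
$2pS_*$ edges. Its sign at $z_i$ is $\omega_i$. Now apply
Lemma~\ref{lem:count} with $k=\lfloor2pS_*\rfloor$, and use
$M\geq c\varepsilon^{-d/n}$ and $\log M\leq C\ell_\varepsilon$.
\end{proof}

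\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Theorem~\ref{thm:capacity} gives the first two terms of \eqref{eq:lower}. The
function $x_1$ belongs to $\F_{n,d}$, so Theorem~\ref{thm:output} gives the
third.
\end{proof}

\section{Approximation of Cube Indicators}\label{sec:basic}

The upper bound uses a single module, all of whose edges are masked.

\begin{lemma}[A reliable cube test]\label{lem:cube}
Let $Q=\prod_{i=1}^d[a_i,b_i]\subset\R^d$, let $\lambda>0$, and let $K\geq1$ be
an integer. There is a network of $8dK$ masked edges and $4dK+2d+1$ ReLU units
in four layers whose last unit $G_Q$ takes values in $[0,1]$ and has the
following properties.
\begin{enumerate}
\item[(a)] If $x\in[0,1]^d$ and
$x_i\notin[a_i,a_i+1/\lambda]\cup[b_i,b_i+1/\lambda]$ for every $i$, then
\[
 \Prob\{G_Q(x)\neq\one_Q(x)\}\leq4d\,e^{-Kp^2}.
\]
\item[(b)] $\E\Lip(G_Q)\leq2d\lambda(Kp^2)^2$.
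\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{bundle} with threshold $t$ joins two units by $K$ parallel paths. Each
path has two edges and a middle unit with bias $-t$. From a value $z\geq0$, the
bundle delivers a chosen multiple of
\[
 \beta_t(z)=\sum_{k=1}^KB_k'\,\sigma(B_kz-t),
\]
where $B_k,B_k'$ are the masks. Let $\xi=\sum_kB_kB_k'$ be the number of intact
paths. Then $\beta_t(z)=0$ if $z\leq t$, we always have
$\beta_t(z)\geq\xi\,\sigma(z-t)$, and $\beta_t$ is $\xi$-Lipschitz. Moreover,
$\E\xi=Kp^2$ and $\Prob\{\xi=0\}\leq e^{-Kp^2}$.

Using a new bundle for each of the $4d$ occurrences of $\beta$, define
\[
 u_i=\sigma\bigl(1-\lambda\beta_{a_i}(x_i)\bigr),\qquad
 v_i=\sigma\bigl(\lambda\beta_{b_i}(x_i)\bigr),\qquad
 G_Q=\sigma\Bigl(1-\sum_{i=1}^d\beta_0(u_i)-\sum_{i=1}^d\beta_0(v_i)\Bigr).
\]
This network has the stated numbers of edges, units and layers, and
$0\leq G_Q\leq1$.

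For (a), it suffices to show that $G_Q(x)=\one_Q(x)$ when every bundle has an
intact path. If $x\in Q$, then $a_i+1/\lambda<x_i\leq b_i$ for all $i$, so all
$u_i,v_i$ vanish and $G_Q(x)=1$. If $x\notin Q$, then for some $i$ either
$x_i<a_i$ and $u_i=1$, or $x_i>b_i+1/\lambda$ and $v_i\geq1$. In both cases
$G_Q(x)=0$.

For (b), each of the $2d$ subtracted terms passes through two independent
bundles. If these have $\xi$ and $\xi'$ intact paths, the term is
$\lambda\xi\xi'$-Lipschitz in $x$. Sum and take expectations.
\end{proof}

\section{Approximation of Sobolev Functions by Random Cubes}\label{sec:upper}

We prove the following sharper form of \eqref{eq:upper}.

\begin{theorem}[Depth-five upper bound]\label{thm:upper}
Let $0<p\leq1$ and $0<\varepsilon,\delta\leq1/2$, and let $J$ be as in
Theorem~\ref{thm:main}. Every $f\in\F_{n,d}$ has a dropout network of depth
five, with edges only between adjacent layers, that satisfies
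\eqref{eq:success} and has size at most
\begin{equation}\label{eq:sharp}
 Cp^{-3}\varepsilon^{-2}Z^2\ell_\varepsilon\log\frac1{\varepsilon\delta},
 \qquad Z=\sum_{j=0}^J2^{j(d/2-n)}.
\end{equation}
\end{theorem}

This implies \eqref{eq:upper}, because $\ell_\varepsilon\leq C(J+1)$ and, by
the Cauchy--Schwarz inequality, $Z^2\leq(J+1)\sum_{j=0}^J2^{j(d-2n)}$.

\subsection{The target is the mean of one weighted cube}

For a bounded continuous function $g$ on $\R^d$ and $j\geq0$, define the cube
average
\[
 A_jg(x)=\int_{[0,1]^d}g(x+2^{-j}u)\,du .
\]
The operators $A_j$ have norm one for the supremum norm. They commute with
each other and with derivatives.

\begin{lemma}[Expansion in cube averages]\label{lem:expansion}
There is $C_1\geq1$, depending only on $n,d$, with the following property. For
every $f\in\F_{n,d}$ there are continuous functions $g_0,g_1,\dots$ on $\R^d$
such that, for all $j,J\geq0$,
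\[
 \|g_j\|_\infty\leq C_12^{-jn},\qquad
 \Bigl\|f-\sum_{j=0}^JA_jg_j\Bigr\|_{L^\infty([0,1]^d)}\leq C_12^{-Jn}.
\]
\end{lemma}

\begin{proof}
Stein's theorem \cite[Chapter VI, Theorem 5]{stein} provides a bounded
extension operator $W^{n,\infty}(\Omega)\to W^{n,\infty}(\R^d)$ for every
bounded Lipschitz domain $\Omega$. We may thus assume that $f$ is defined on
$\R^d$, with $\|D^\alpha f\|_\infty\leq C$ for $|\alpha|\leq n$. Put $P_{-1}=0$
and, for $j\geq0$,
\[
 P_j=I-(I-A_j)^n=A_jV_j,\qquad V_j=\sum_{k=0}^{n-1}(I-A_j)^k .
\]
Both $V_j$ and $P_j$ have norm at most $2^n$. Applying the inequality
$\|(I-A_j)g\|_\infty\leq d\,2^{-j}\max_i\|\partial_ig\|_\infty$ a total of $n$
times gives
\begin{equation}\label{eq:jackson}
 \|f-P_jf\|_\infty\leq C2^{-jn},
\end{equation}
and this also holds trivially for $j=-1$. Set $g_j=V_j(P_{j+1}-P_{j-1})f$.
Then $\|g_j\|_\infty\leq C2^{-jn}$ by \eqref{eq:jackson}. Since the operators
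commute, the sum telescopes:
\[
 \sum_{j=0}^JA_jg_j=\sum_{j=0}^J(P_jP_{j+1}-P_{j-1}P_j)f=P_JP_{J+1}f .
\]
Finally, $f-P_JP_{J+1}f=(f-P_Jf)+P_J(f-P_{J+1}f)$ has norm at most $C2^{-Jn}$,
again by \eqref{eq:jackson}.
\end{proof}

From now on we take $\kappa=2C_1$ in the definition of $J$. Then
$C_12^{-Jn}\leq\varepsilon/4$ and $2^{Jn}\leq C/\varepsilon$.

\begin{lemma}[One random cube]\label{lem:random}
Let $f\in\F_{n,d}$. Draw $j\in\{0,\dots,J\}$ with probability
$\pi_j=2^{j(d/2-n)}/Z$, and independently draw $y$ uniformly from $[0,2]^d$.
Put
\[
 Q=y-[0,2^{-j}]^d,\qquad w=2^{(j+1)d}g_j(y)/\pi_j .
\]
Then there is a number $H=CZ^2/\varepsilon\geq1$ such that, for all
$x\in[0,1]^d$,
\[
 \bigl|\E[w\one_Q(x)]-f(x)\bigr|\leq\varepsilon/4,\qquad
 \E[w^2\one_Q(x)]\leq\varepsilon H,\qquad |w|\leq H .
\]
\end{lemma}

\begin{proof}
We have $x\in Q$ exactly when $y\in x+[0,2^{-j}]^d$. This set lies in
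$[0,2]^d$, so its probability given $j$ is $2^{-(j+1)d}$. Hence
$\E[w\one_Q(x)]=\sum_{j=0}^JA_jg_j(x)$, and Lemma~\ref{lem:expansion} gives the
first claim. The same lemma gives $|w|\leq CZ2^{jd/2}$, and therefore
$\E[w^2\one_Q(x)\mid j]\leq CZ^2$. The last claim follows from
$2^{jd/2}=2^{j(d/2-n)}2^{jn}\leq CZ/\varepsilon$.
\end{proof}

\subsection{Network assembly by a single average}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $(w_\nu,Q_\nu)$, $1\leq\nu\leq N$, be independent copies of the pair in
Lemma~\ref{lem:random}, with $N$ chosen below. For each cube build a separate
copy of the module of Lemma~\ref{lem:cube}, with
\[
 \lambda=8dH/\varepsilon,\qquad K=\lceil p^{-2}\log(4\lambda)\rceil .
\]
Join it to the output by one edge with weight $w_\nu/(Np)$ and mask $B_\nu$.
The network has depth five and computes
\[
 F(x)=\frac1N\sum_{\nu=1}^N\frac{B_\nu}p\,w_\nu G_{Q_\nu}(x).
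\]
Until the last step, probabilities refer to the pairs and the masks jointly.
The summands are then independent copies of $X=p^{-1}BwG_Q$.

\emph{One input.} Fix $x\in[0,1]^d$. Given $j$, each endpoint $a_i$ or $b_i$ of
$Q$ is uniform on an interval of length two. The hypothesis of
Lemma~\ref{lem:cube}(a) thus fails with probability at most $d/\lambda$, and
\[
 \Prob\{G_Q(x)\neq\one_Q(x)\}\leq\frac d\lambda+4d\,e^{-Kp^2}
 \leq\frac{2d}\lambda=\frac\varepsilon{4H}.
\]
Since $0\leq G_Q\leq1$ and $|w|\leq H$, Lemma~\ref{lem:random} now yields
\[
 |\E X(x)-f(x)|\leq\frac\varepsilon2,\qquad
 \E X(x)^2\leq\frac{2\varepsilon H}p,\qquad |X(x)|\leq\frac Hp .
\]
By Bernstein's inequality, an average of $N$ independent centered variables,
each bounded by $b$ and of variance at most $v$, exceeds $s$ in absolute value
with probability at most $2\exp(-Ns^2/(2v+2bs/3))$. Taking $b=2H/p$,
$v=2\varepsilon H/p$ and $s=\varepsilon/4$, we get
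\begin{equation}\label{eq:point}
 \Prob\{|F(x)-f(x)|>3\varepsilon/4\}
 \leq2\exp\Bigl(-\frac{Np\,\varepsilon}{70H}\Bigr).
\end{equation}

\emph{All inputs.} We have $Kp^2\leq1+\log(4\lambda)\leq4\lambda$ and
$\Lip(f)\leq d$. Lemma~\ref{lem:cube}(b) therefore gives
$\E\Lip(F-f)\leq33dH\lambda^3$, whatever the value of $N$. By Markov's
inequality,
\[
 \Lip(F-f)\leq\Lambda:=66dH\lambda^3/\delta
\]
with probability at least $1-\delta/2$. Let $\Gamma$ be the set of centers of a
division of $[0,1]^d$ into $\lceil2\Lambda/\varepsilon\rceil^d$ equal cubes.
Every input is within $\varepsilon/(4\Lambda)$ of $\Gamma$. Choose
\[
 N=\Bigl\lceil\frac{70H}{p\,\varepsilon}\log\frac{4|\Gamma|}\delta\Bigr\rceil .
\]
By \eqref{eq:point} and a union bound, $|F-f|\leq3\varepsilon/4$ on $\Gamma$
with probability at least $1-\delta/2$. On the intersection of the two events,
$|F-f|\leq\varepsilon$ on all of $[0,1]^d$.

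\emph{Fixing the weights.} The joint probability of success is at least
$1-\delta$. By Fubini's theorem, there is a value of $(w_\nu,Q_\nu)_{\nu\leq N}$
for which the probability of success over the masks alone is at least
$1-\delta$. Fixing this value gives a network with deterministic weights and
biases that satisfies \eqref{eq:success}. Its size is at most $18dKN$. Both $H$
and $\lambda$ are at most $C\varepsilon^{-C}$, so
\[
 K\leq Cp^{-2}\ell_\varepsilon,\qquad
 N\leq Cp^{-1}\varepsilon^{-2}Z^2\log\frac1{\varepsilon\delta}.
\]
This proves \eqref{eq:sharp}, and completes the proof of
Theorem~\ref{thm:main}.
\end{proof}

\section{Discussion}\label{sec:discussion}

Each factor in \eqref{eq:sharp} has one source. A reliable cube test costs
$p^{-2}\ell_\varepsilon$, the variance of a masked random cube calls for
$p^{-1}Z^2\varepsilon^{-2}$ samples, and the union bound contributes
$\log(1/(\varepsilon\delta))$. At fixed $p$ and $\delta$, the size is
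$O(\varepsilon^{-\max\{d/n,2\}}\ell_\varepsilon^2)$ when $d\neq2n$, which saves
one logarithm over \cite{yao}. When $d=2n$, both constructions give
$O(\varepsilon^{-2}\ell_\varepsilon^4)$.

The questions left open in \cite{yao} are narrowed but not settled. For small
$p$, the upper bound grows as $p^{-3}$ and the lower bound as $p^{-1}$. We do
not determine the optimal logarithmic factors, or the joint dependence on
$\varepsilon$ and $\delta$ when $d>2n$.

\end{document}
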